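# Move-Blocked Bilevel MPC with Quadratic Costs: Exact Worst-Case Loss and Optimal Reference Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical model predictive control (MPC), an upper layer steers a constrained tracking MPC through its reference. Under a nonsingularity condition, a full reference sequence is known to recover centralized performance. Under the same condition, we determine what is lost when only $p$ numbers may be sent. We consider linear plants and positive definite quadratic upper-level costs, with the hard constraints enforced by the lower level. The loss is the worst-case finite-horizon cost ratio over all initial states and polyhedral constraints.

For every blocking matrix, we give this ratio exactly, together with a convex quadratic program that guarantees it. Approximating the bilevel value within a smaller factor is NP-hard in general. We then optimize over all interfaces, linear or not, whose $p$ numbers depend continuously on the constraints. The optimal ratio is $(\kappa_p+1)^2/(4\kappa_p)$, where $\kappa_p$ is the smallest relative condition number of the two layers' Hessians after $p$ eigenvalues are deleted.

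For controllable plants with fixed positive definite stage weights, sampled ever faster over a fixed time window, a vanishing fraction of the reference is asymptotically lossless if and only if the layers' input weights are proportional. With standard terminal conditions and an acceptance test on new references, the optimal ratio also bounds the nominal closed-loop cost, and the loop is exponentially stable.

## I. Introduction

### A. Background

Many control systems place a slow decision layer above a fast tracking MPC [2]. The upper layer typically sends a setpoint or a coarse schedule, which has far fewer degrees of freedom than the input trajectory. Choosing this signal while anticipating the lower-level response is a bilevel problem, usually treated through complementarity constraints [3]. Bilevel problems can be NP-hard even with one upper-level variable [4].

Moriyasu, Amo Alonso, and Pavone [1] showed that this difficulty disappears when the upper layer chooses the whole reference sequence. Bilevel MPC with a strongly convex upper level is then equivalent to centralized MPC. They also used move-blocking to interpolate between this case and setpoint-based hierarchical MPC (HMPC).

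Between these two ends, much less is known. The blocked convex reduction in [1] sets the lower-level multipliers to zero and can be infeasible. Its degradation certificate is evaluated after solving, one state at a time. The state dependence of that certificate and the loss of stability under blocking are both left open there.

Related work does not settle these questions. Input blocking and its optimized variants [5]–[7] confine the input itself to a subspace, whereas a blocked reference acts through a constrained optimization problem. Reference condensation [8] compresses a preview into one setpoint, but its guarantees concern the unconstrained case.

### B. Aims and Contributions

We ask how close a fixed tracking MPC can be brought to the centralized optimum with $p$ numbers, whatever its constraints are. The setting is that of Assumptions 1 and 2 below: a linear plant, quadratic costs, the nonsingularity condition of [1], and hard constraints that belong to the lower level.

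- **Exact price of blocking (with a convex reduction).** We compute the worst-case cost ratio of every blocking matrix and guarantee it with one quadratic program (QP) (Theorem 1). The upper level can solve this QP with $p$ variables and no knowledge of the constraints (Proposition 1). A better approximation factor is NP-hard to obtain in general (Theorem 2).

- **Optimal interface (the whole performance–dimension curve).** For each $p$, we find the best ratio among all interfaces with a continuous encoder and an arbitrary decoder (Theorem 3). For controllable plants and time-invariant positive definite weights, we describe it in the frequency domain (Theorem 4) and characterize when a slow upper layer is asymptotically lossless (Theorem 5).

- **Closed-loop guarantees.** Under standard terminal conditions, we prove nominal exponential stability and a state-uniform cost bound. This requires either a small enough ratio, or the optimal interface with an acceptance test, in which case any $p$ is allowed (Theorem 6).

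The proofs borrow several ideas. Pairing a variational inequality with a minimal worst-case instance follows price-of-anarchy analysis [9], where matching hardness thresholds also occur [10]. The reduction uses Krein's completion theorem [11]. The use of the Borsuk–Ulam theorem against continuous encoders comes from nonlinear approximation theory [12].

*Notation.* We write $[v;w]$ for stacked vectors, $\|v\|_P^2=v^\top Pv$, and
$$\chi(\kappa):=\frac{(\kappa+1)^2}{4\kappa}=1+\frac{(\kappa-1)^2}{4\kappa}.$$
We use the Kantorovich inequality in the following form [13]: if $T\succ0$ has condition number $\kappa$, then
$$\max_{y\ne0}\frac{\|y\|^2\|Ty\|^2}{(y^\top Ty)^2}=\chi(\kappa).\tag{1}$$

## II. Move-Blocked Bilevel MPC Formulation

### A. Plant and Lower Level

We adopt the architecture of [1]. The plant is $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. For horizon $N$, put $q:=Nm$, $U:=[u_0;\dots;u_{N-1}]$, and $X:=[x_1;\dots;x_N]=\bar Ax_0+\bar BU$.

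Let $[Z_x;Z_u]$ be a basis matrix of the steady-state space $\ker[I-A,-B]$. Put $\bar Z_x:=I_N\otimes Z_x$ and $\bar Z_u:=I_N\otimes Z_u$. Given a reference sequence $\Theta$, the lower level solves
$$\mathbf{P_L}:\ \min_{U\in\mathcal C}\ F_l(U;\Theta,x_0):=\tfrac12\|X-\bar Z_x\Theta\|_{\bar Q}^2+\tfrac12\|U-\bar Z_u\Theta\|_{\bar R}^2,$$
where $\bar Q\succeq0$ and $\bar R\succ0$. The nonempty polyhedron $\mathcal C$ collects the input, state, and terminal constraints at $x_0$. We call $(x_0,\mathcal C)$ an *instance* and denote the minimizer by $U_L(\Theta)$.

With $z:=[x_0;U]$, we have, up to terms independent of $U$,
$$F_l=\tfrac12z^\top\mathbf H_lz-U^\top\bar\Gamma\Theta,\qquad \bar\Gamma:=\bar B^\top\bar Q\bar Z_x+\bar R\bar Z_u.\tag{2}$$
The $U$-block of the symmetric matrix $\mathbf H_l$ is $H_l:=\bar B^\top\bar Q\bar B+\bar R\succ0$.

**Assumption 1.** $[I-A,-B]$ has full row rank, and $\bar\Gamma\in\mathbb R^{q\times q}$ is nonsingular.

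Given the rank condition, nonsingularity holds for almost all weights [1, Appendix I].

### B. Control Problem

**Assumption 2.** The upper-level cost is $F_u(U;x_0)=\frac12z^\top\mathbf H_uz$ with $\mathbf H_u\succ0$. There are no hard constraints other than $U\in\mathcal C$.

We write $H_u$ for the $U$-block of $\mathbf H_u$. Remark 1 relaxes this assumption.

A blocking matrix $M\in\mathbb R^{q\times p}$ has full column rank and restricts the reference to $\Theta=M\Phi$. The HMPC interface is $M=\mathbf 1_N\otimes I_m$. With the numbering of [1], the bilevel and centralized values are
$$V_1(M):=\inf_\Phi F_u(U_L(M\Phi);x_0),\qquad V_3:=\min_{U\in\mathcal C}F_u(U;x_0).$$
We define the *price* of $M$ as
$$\gamma(M):=\sup\{V_1(M)/V_3:\ \text{instances with }V_3>0\}.$$
This measure suits an interface that is fixed before the operating constraints are known. For one particular constraint set, the loss can be smaller.

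If $p=q$, then $\gamma(M)=1$ by [1], so we assume $p<q$. The blocked reduction $\mathbf P_2(M)$ of [1] imposes $\nabla_UF_l=0$. This confines $U$ to a $p$-dimensional affine subspace that $\mathcal C$ may miss, so that reduction has no finite worst-case ratio.

Put $D:=\bar\Gamma M$. A *slice* is a nonempty set of the form $\{U\in\mathcal C: D^\top U=\eta\}$.

**Lemma 1 (Attainable inputs).** An input sequence equals $U_L(M\Phi)$ for some $\Phi$ if and only if it minimizes $F_l(\cdot\,;0,x_0)$ over a slice.

*Proof.* The reference term $U^\top D\Phi$ in (2) is constant on each slice, which gives necessity. For sufficiency, the slice problem has linear constraints and therefore admits multipliers. Take $-\Phi$ to be the multiplier of $D^\top U=\eta$. ∎

## III. A Worst-Case Optimal Reduction

Let $\mathbf D:=\mathrm{blkdiag}(I_n,D)$. The directions along which the reference has no influence form the subspace
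$$\mathcal N:=\ker\mathbf D^\top=\{[0;d]:D^\top d=0\}.$$
We measure the disagreement of the two layers along these directions by
$$K(v):=\frac{(v^\top\mathbf H_uv)\,(v^\top\mathbf H_l\mathbf H_u^{-1}\mathbf H_lv)}{(v^\top\mathbf H_lv)^2},\qquad K_{\max}:=\max_{v\in\mathcal N\setminus\{0\}}K(v).$$

The reduction replaces $F_u$ by the nearest quadratic cost that is proportional to $F_l$, up to a constant, on every slice. Offline, we solve the semidefinite program
$$\min_{\rho,\ \alpha,\ Y=Y^\top}\rho\quad\text{s.t.}\quad(1-\rho)\mathbf H_u\preceq\widetilde{\mathbf H}:=\alpha\mathbf H_l+\mathbf DY\mathbf D^\top\preceq(1+\rho)\mathbf H_u,\tag{3}$$
which involves neither $x_0$ nor $\mathcal C$. Online, we solve
$$\mathbf P_4(M):\quad \hat U:=\arg\min_{U\in\mathcal C}\tfrac12z^\top\widetilde{\mathbf H}z$$
and send $\hat\Phi:=\varphi(\hat U)$, where
$$\varphi(U):=-\alpha^{-1}[O,\ I_p]\,Y\,[x_0;D^\top U].$$
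Unlike $\mathbf P_2(M)$, this reduction allows nonzero lower-level multipliers.

The analysis uses the coordinates $\mathbf H_u^{1/2}z$. In them, $F_u$ is half the squared norm and $\mathbf H_l$ becomes $T:=\mathbf H_u^{-1/2}\mathbf H_l\mathbf H_u^{-1/2}$. For a unit vector $y=\mathbf H_u^{1/2}v$ with $v\in\mathcal N$, define
$$a(y):=\frac{y^\top Ty}{\|Ty\|^2},\qquad w(y):=y-a(y)Ty,\qquad s(y):=\|w(y)\|.\tag{4}$$
Thus $w(y)$ is the component of $y$ orthogonal to $Ty$. Since $y^\top Ty>0$, it follows that
$$y^\top Tw=0,\qquad y^\top w=s^2=1-1/K(v)<1.\tag{5}$$

**Lemma 2 (Completion).** Under Assumptions 1 and 2, problem (3) has a feasible point with $\rho=\rho_0:=\sqrt{1-1/K_{\max}}$.

*Proof.* Let the columns of $J$ be an orthonormal basis of $\mathbf H_u^{1/2}\mathcal N$. We first find $\alpha$ with $\|(I-\alpha T)J\|\le\rho_0$, by a minimax argument of the type in [14]. The function
$$f(\alpha):=\max\{\|y-\alpha Ty\|^2:\ y\in\operatorname{im}J,\ \|y\|=1\}$$
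is convex and coercive. Fix a minimizer $\alpha$.

By Danskin's theorem, $y^\top T(y-\alpha Ty)$ is nonnegative at some maximizing $y$ and nonpositive at some maximizing $y$. The maximizers form the unit sphere of a subspace, and the expression is even and continuous. It therefore vanishes at some maximizer. For that $y$ we have $\alpha=a(y)$, so $f(\alpha)=s(y)^2\le\rho_0^2$.

Krein's theorem (see [11]) states that if $E=E^\top$ and $\|[E;F]\|\le\rho_0$, then some $G=G^\top$ satisfies
$$\left\|\begin{bmatrix}E&F^\top\\F&G\end{bmatrix}\right\|\le\rho_0.$$
Apply it in an orthonormal basis extending $J$. This gives a symmetric $\Delta$ with $\|\Delta\|\le\rho_0$ and $\Delta J=(I-\alpha T)J$.

The symmetric matrix $\mathbf H_u^{1/2}(I-\alpha T-\Delta)\mathbf H_u^{1/2}$ annihilates $\ker\mathbf D^\top$. Hence it equals $\mathbf DY\mathbf D^\top$ for some symmetric $Y$. Then $\widetilde{\mathbf H}=\mathbf H_u^{1/2}(I-\Delta)\mathbf H_u^{1/2}$ satisfies (3). ∎

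**Theorem 1 (Exact price of blocking).** Under Assumptions 1 and 2, the following hold for every blocking matrix with $p<q$.

1. The optimal value of (3) is $\rho_0$, and
$$\gamma(M)=K_{\max}=\frac1{1-\rho_0^2}.$$
2. On every instance, $\mathbf P_4(M)$ is a strongly convex QP, $U_L(M\hat\Phi)=\hat U$, and
$$V_3\le V_1(M)\le F_u(\hat U;x_0)\le\gamma(M)V_3.$$
3. Suppose that for each $k=1,\dots,N-1$, some $d\in\ker D^\top$ drives the plant from $x_0=0$ to $x_k\ne0$. Then $\gamma(M)$ is unchanged if only stage-wise, possibly time-varying, linear constraints on $(x_k,u_k)$ are allowed.

*Proof.* *Upper bound.* Take any feasible point of (3) with $\rho<1$. Then $\widetilde{\mathbf H}\succ0$, and restricting (3) to $\mathcal N$ gives $\alpha>0$. By (2),
$$\nabla_U\big(\tfrac12z^\top\widetilde{\mathbf H}z\big)\big|_{\hat U}=\alpha\nabla_UF_l(\hat U;M\hat\Phi,x_0).$$
So $\hat U$ satisfies the optimality condition of $\mathbf{P_L}$, and $U_L(M\hat\Phi)=\hat U$.

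In the normalized coordinates, $\widetilde{\mathbf H}=I-\Delta$ with $\|\Delta\|\le\rho$. Let $\hat w$ represent $[x_0;\hat U]$, and let $\hat w+e$ be any feasible point. Optimality gives $e^\top(I-\Delta)\hat w\ge0$, so
$$e^\top\hat w\ge-\rho\|e\|\|\hat w\|.\tag{6}$$
Therefore
$$\|\hat w+e\|^2\ge\|\hat w\|^2-2\rho\|e\|\|\hat w\|+\|e\|^2\ge(1-\rho^2)\|\hat w\|^2.$$
This proves $F_u(\hat U;x_0)\le V_3/(1-\rho^2)$.

*Lower bound.* Clearly $\gamma(M)\ge1$. Take $v=[0;d]\in\mathcal N$ with $K(v)>1$, scaled so that $y=\mathbf H_u^{1/2}v$ is a unit vector. Consider the line
$$z=\mathbf H_u^{-1/2}\big(w(y)+ty\big),\qquad t\in\mathbb R.\tag{7}$$
Its $x_0$-component is constant, so it defines an instance. The whole line is one slice.

By (5), the lower-level cost on the line is $\frac12t^2y^\top Ty$ plus a constant. The lower level therefore chooses $t=0$ for every $\Phi$. The upper-level cost is $\frac12(s^2+2ts^2+t^2)$. Hence $V_1(M)=s^2/2$ and $V_3=(s^2-s^4)/2$, and their ratio is $K(v)$.

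We have shown $K_{\max}\le\gamma(M)\le1/(1-\rho^2)$ for every feasible $\rho<1$. Lemma 2 now gives items 1 and 2.

*Stage-wise constraints.* Let $\xi_k$ be the state response to $d$ from $\xi_0=0$. Under the hypothesis of item 3, the vectors $d$ with $\xi_1,\dots,\xi_{N-1}$ all nonzero are dense in $\ker D^\top$. By continuity of $K$, it suffices to realize (7) for such $d$.

Let $(x_k^0,u_k^0)$ be the trajectory at $t=0$, and impose at each stage
$$[x_k-x_k^0;\ u_k-u_k^0]\in\operatorname{span}\{[\xi_k;d_k]\}.$$
Call the coefficient $t_k$. The dynamics give $t_{k+1}\xi_{k+1}=t_k\xi_{k+1}$, so all the $t_k$ are equal. These constraints therefore define exactly the line (7). ∎

Item 2 is a certificate that is computed once and holds at every state. It also shows that solving the nonconvex bilevel problem globally does not improve the worst case.

Although $\mathbf P_4(M)$ has $q$ variables, the upper level can solve it by exchanging $p$-vectors with the existing lower-level solver. Let $Y_{22}$ be the lower-right $p\times p$ block of $Y$, and set
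$$\Psi:=(D^\top H_l^{-1}D)^{-1},\qquad\Sigma:=\Psi+Y_{22}/\alpha.$$

**Proposition 1 (Constraint-free upper level).** In the setting of Theorem 1, $\Sigma\succ0$, and the iteration
$$\Phi^+=\Phi+2\Psi(\Psi+\Sigma)^{-1}\big(\varphi(U_L(M\Phi))-\Phi\big)$$
converges to $\hat\Phi$ from every starting point. Each step multiplies $\|\Phi-\hat\Phi\|_{\Psi^{-1}}$ by at most $\max_\sigma|1-\sigma|/(1+\sigma)<1$, where $\sigma$ ranges over the eigenvalues of $\Psi^{-1}\Sigma$. This factor does not depend on the instance.

*Proof.* This is a Peaceman–Rachford iteration [15]. A direct proof is in Appendix I. ∎

On individual instances, $V_1(M)$ may lie below $F_u(\hat U;x_0)$. The next result shows that no efficient method can exploit this in general, unless P = NP.

**Theorem 2 (Hardness threshold).** For every rational $c>1$, there are a fixed three-input plant, fixed stage weights, and blocking matrices $M$ satisfying Assumptions 1 and 2 with $\gamma(M)=\chi(c^2)$ for every $N$. For these data, given $N$ and $\mathcal C$, it is NP-hard to approximate $V_1(M)$ within any fixed factor smaller than $\gamma(M)$.

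*Proof.* The reduction is from label cover; see Appendix II. ∎

**Remark 1 (Upper-level constraints).** Item 2 of Theorem 1 extends to hard upper-level constraints of the form $GD^\top U\le g$. Add them to all the problems and send $\varphi(\hat U)-G^\top\nu/\alpha$, where $\nu$ is their multiplier in $\mathbf P_4(M)$. The proof is unchanged. Other hard upper-level constraints are not covered. They can be passed to the lower level, or softened as in Appendix III.

## IV. Optimal Hierarchical-to-Bilevel Trade-Off

We now design the interface, allowing much more than a blocking matrix.

### A. The Best Interface with $p$ Channels

An *interface with $p$ channels* consists of two maps:

- an encoder $\Phi=\mathcal E(x_0,\mathcal C)\in\mathbb R^p$, continuous in $\mathcal C$ with respect to the Hausdorff distance;
- an arbitrary decoder $\Theta=\mathcal D(x_0,\Phi)\in\mathbb R^q$.

Its price is the supremum of $F_u(U_L(\Theta);x_0)/V_3$ over instances with $V_3>0$. The definition includes splines with continuously moving knots and continuous learned codes. It places no limit on computation.

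Let $H_lv_i=\lambda_iH_uv_i$, where $\lambda_1\ge\dots\ge\lambda_q>0$ and the $v_i$ are $H_u$-orthonormal. For $0\le p<q$, define
$$\kappa_p:=\min_{0\le j\le p}\frac{\lambda_{j+1}}{\lambda_{j+q-p}},\qquad\gamma_p:=\chi(\kappa_p).\tag{8}$$
Set $\kappa_p:=1$ for $p\ge q$. Let $\mathcal I=\{j+1,\dots,j+q-p\}$ be a minimizing window, and put
$$M_p^\star:=\bar\Gamma^{-1}H_u\,[v_i]_{i\notin\mathcal I}.$$

Finally, let $U_\circ(x_0)$ be the unconstrained minimizer of $F_u$, with value $V_\circ\ge0$. As in [1], there is a unique reference $\Theta_\circ(x_0)$ with $\nabla_UF_l(U_\circ;\Theta_\circ,x_0)=0$. It is linear in $x_0$.

**Theorem 3 (Optimal interface).** Under Assumptions 1 and 2, let $0\le p<q$.

1. The decoder $\Theta=\Theta_\circ(x_0)+M_p^\star\Phi$, with a continuous encoder given by one strongly convex QP, achieves on every instance
$$F_u(U_L(\Theta);x_0)-V_\circ\le\gamma_p\,(V_3-V_\circ).\tag{9}$$
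2. Every interface with $p$ channels has price at least $\gamma_p$.

Hence the optimal price is exactly $\gamma_p$.

*Proof.* 1) Put $\tilde U=U-U_\circ$ and $D=\bar\Gamma M_p^\star$. Then $F_u-V_\circ=\frac12\|\tilde U\|_{H_u}^2$. Up to a constant, the lower-level cost is $\frac12\|\tilde U\|_{H_l}^2-\tilde U^\top D\Phi$. So Lemma 2 and the proof of Theorem 1 apply with the $x_0$-block deleted.

Here $\ker D^\top=\operatorname{span}\{v_i:i\in\mathcal I\}$, and (1) gives $K_{\max}=\gamma_p$. This proves (9). The encoder is an affine function of the projection of a fixed point onto $\mathcal C$ in a fixed inner product. It is therefore continuous in the Hausdorff distance.

2) Assume $\kappa_p>1$, since otherwise there is nothing to prove. Fix $x_0=0$ and use the basis $\{v_i\}$, so that $H_u=I$ and $H_l=T=\operatorname{diag}(\lambda_i)$. Define $a,w,s$ by (4), now on the whole unit sphere of $\mathbb R^q$. The identities $y^\top Tw=0$ and $y^\top w=s^2<1$ still hold. The segments
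$$\mathcal C(y):=\{w(y)+ty:\ |t|\le1\}$$
depend continuously on $y$ and satisfy $\mathcal C(-y)=-\mathcal C(y)$.

We seek a $y$ for which $s(y)$ is large and the encoder does not distinguish $\mathcal C(y)$ from $\mathcal C(-y)$. Put $\rho_p:=(\kappa_p-1)/(\kappa_p+1)$, and define an odd continuous map $\zeta$ by
$$\zeta_i(y):=\max\{0,\ \rho_p-|1-a(y)\lambda_i|\}\;y_i.$$
At most $q-p-1$ entries of $\zeta(y)$ are nonzero. Otherwise, $q-p$ consecutive eigenvalues would satisfy $|1-a(y)\lambda_i|<\rho_p$. Their extreme ratio would be below $(1+\rho_p)/(1-\rho_p)=\kappa_p$, contradicting (8).

Let $\Lambda$ be a $(q-p-1)\times q$ Vandermonde matrix with distinct nodes. Any $q-p-1$ of its columns are independent, so $\Lambda\zeta(y)=0$ implies $\zeta(y)=0$. The map
$$y\mapsto\big[\,\mathcal E(0,\mathcal C(y))-\mathcal E(0,\mathcal C(-y));\ \Lambda\zeta(y)\,\big]\in\mathbb R^{q-1}$$
is odd and continuous on the unit sphere of $\mathbb R^q$. By the Borsuk–Ulam theorem, it has a zero $y$. Since $\zeta(y)=0$,
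$$s^2=\sum_i(1-a(y)\lambda_i)^2y_i^2\ge\rho_p^2.$$

The two instances $\{\pm w+ty:|t|\le1\}$ receive the same reference $\Theta$. On both, the lower-level cost is
$$\tfrac12t^2y^\top Ty-t\,y^\top\bar\Gamma\Theta+\text{const},$$
so the lower level chooses the same $t$. The two upper-level costs are $\frac12(s^2\pm2ts^2+t^2)$, and one of them is at least $s^2/2$. Both instances have $V_3=(s^2-s^4)/2>0$. The price is thus at least
$$\frac1{1-s^2}\ge\frac1{1-\rho_p^2}=\gamma_p.\qquad∎$$

Since $\mathbf P_4(M)$ defines an interface, every blocking matrix with $p$ columns has $\gamma(M)\ge\gamma_p$. Conversely, adjoining the range of $\Theta_\circ$ to $M_p^\star$ gives a blocking matrix with at most $p+n$ columns and price at most $\gamma_p$.

The optimal channels are the directions in which the two layers' costs disagree most. They need not approximate the optimal trajectories, because the lower level supplies the features caused by the constraints.

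**Remark 2 (Revised references).** Item 2 also holds if the $p$ numbers are spread over the horizon. Suppose that the decoder produces a reference for each step from $x_0$ and these numbers, and that the lower level re-solves $\mathbf{P_L}$ with past inputs fixed. On both segments above, $t$ is decided at the first stage where the segment's direction has a nonzero input. The reference at that stage is the same for both, so the proof applies unchanged.

The loss $\gamma_p-1$ is quadratic in the mismatch $\kappa_p-1$. This depends on convexity. With nonconvex constraints, such as obstacles or discrete inputs, the loss is of first order.

**Proposition 2 (Nonconvex constraints).** Under Assumptions 1 and 2, let $\mathcal C$ range over all nonempty compact sets, and let $\mathbf{P_L}$ be solved globally. For references $\Theta_\circ(x_0)+M\Phi$, with $M$ of rank $p<q$ and $\Phi$ chosen freely for each instance, the smallest worst-case ratio is $\lambda_{p+1}/\lambda_q$. This holds however lower-level ties are broken.

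*Proof.* See Appendix IV. ∎

### B. Long Horizons and Fast Sampling

**Assumption 3 (Time-invariant weights).** $(A,B)$ is controllable, $\bar Q=\mathrm{blkdiag}(Q,\dots,Q,P)$, $\bar R=I_N\otimes R$, and
$$F_u=\sum_{k=0}^{N-1}\ell(x_k,u_k)+\tfrac12\|x_N\|_{P_u}^2,\qquad\ell(x,u):=\tfrac12\|x\|_{Q_u}^2+\tfrac12\|u\|_{R_u}^2,$$
with $Q,Q_u,R,R_u\succ0$ and $P,P_u\succeq0$.

The sinusoidal trajectories of frequency $\omega$ form the $m$-dimensional space $\mathcal T_\omega:=\ker[e^{\mathrm i\omega}I-A,-B]$. On this space, let $\mu_1(\omega)\ge\dots\ge\mu_m(\omega)$ be the eigenvalues of the form $x^*Qx+u^*Ru$ relative to $x^*Q_ux+u^*R_uu$.

Define $\hat\kappa_p$ as in (8), using the $q$ numbers $\mu_i(2\pi k/N)$, $0\le k<N$. Let $\Pi$ be the distribution of $\mu_i(\omega)$ for uniformly distributed $i$ and $\omega$, and put
$$\kappa_\infty(\beta):=\inf\{b/a:\ 0<a\le b,\ \Pi([a,b])\ge1-\beta\}.$$

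**Theorem 4 (Frequency law).** Under Assumptions 1–3:

1. For all $p$, $\kappa_{p+2n}\le\hat\kappa_p$ and $\hat\kappa_{p+2n}\le\kappa_p$.
2. Fix the plant and weights. Let $N\to\infty$ and $p/q\to\beta$, where $\beta\in(0,1)$ is a continuity point of $\kappa_\infty$. Then $\gamma_p\to\chi(\kappa_\infty(\beta))$.

*Proof.* See Appendix V. ∎

An upper layer that sends a fraction $\beta$ of the full reference can thus remove the same fraction of the spectrum. The price is set by the spread of what remains.

Next, fix a time window $\tau$ and refine the sampling period $h=\tau/N$. Keep $Q,Q_u,R,R_u$ fixed, and assume that for a constant $L$,
$$\|A-I\|\le Lh,\qquad\|B\|\le Lh,\qquad\|P\|,\|P_u\|\le L/h.\tag{10}$$
This covers Euler and zero-order-hold models of a continuous-time plant. Let $\kappa_R$ be the ratio of the extreme eigenvalues of $R_u^{-1}R$.

**Theorem 5 (When a slow upper layer is lossless).** Suppose that Assumptions 1–3 and (10) hold for each $N$ considered. There are constants $c$ and $p_0$, independent of $N$, such that:

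1. For $p\ge p_0$, $\kappa_p\le\kappa_R(1+c/p^2)$. In particular, if $R$ is a multiple of $R_u$, then $\gamma_p\le1+c^2/(4p^4)$.
2. For even $N$ and $p<N/2$, every interface with $p$ channels has price at least $\chi(\kappa_R)-ch$. This already holds for the constraints $g^\top u_k=b_k$, $0\le k<N$, with one fixed vector $g$ and varying $b$.

Consequently, as $N\to\infty$ through even values, a price tending to one is achievable with $p=o(N)$ if and only if $R$ is a multiple of $R_u$.

*Proof.* See Appendix VI. ∎

This gives a design rule. Mismatched state weights can be compensated by a number of channels that does not grow with the sampling rate. Nonproportional input weights cannot, even when the only constraint is a supply–demand balance.

### C. Closed-Loop Properties

**Assumption 4 (Terminal conditions).** The constraints are $(x_k,u_k)\in\mathcal Z$ for $k<N$ and $x_N\in\mathcal X_f$, where both sets are polytopes with the origin in their interiors. The matrix $P_u$ is the stabilizing Riccati solution for $(A,B,Q_u,R_u)$. The associated LQR law keeps $\mathcal X_f$ invariant and satisfies $\mathcal Z$ there.

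Under Assumptions 3 and 4, $V_3=V_\circ=\frac12\|x\|_{P_u}^2$ on $\mathcal X_f$, and $V_3$ is bounded on the feasible states. So there is a constant $c_V\ge1$ with $V_3(x)\le\frac12c_V\|x\|_{Q_u}^2$ at every feasible state.

We also consider a *guarded multirate* implementation, based on the acceptance test of suboptimal MPC [16]:

- The upper level proposes a reference at time zero, whenever the current horizon expires, and at any other times it chooses.
- The first proposal is accepted. A later one is accepted if its upper-level cost does not exceed that of the unexecuted part of the current plan, terminal cost included.
- Between acceptances, the lower level re-solves $\mathbf{P_L}$ over the unexpired part of the horizon.

**Theorem 6 (Stability and closed-loop cost).** Under Assumptions 1–4, each of the following nominal closed loops is recursively feasible and exponentially stable on the whole feasible set of the centralized MPC.

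1. The cascade $\mathbf P_4(M)\to\mathbf{P_L}$, run at every step, for any $M$ with $\epsilon:=c_V(\gamma(M)-1)<1$. Its cost satisfies $\sum_t\ell(x_t,u_t)\le V_3(x_0)/(1-\epsilon)$.
2. The guarded multirate implementation of the interface in Theorem 3, for any $0\le p<q$. Its cost satisfies $\sum_t\ell(x_t,u_t)\le\gamma_pV_3(x_0)$.

*Proof.* The unexecuted part of a plan can be extended by the LQR law without changing its cost. This gives recursive feasibility in both cases. Write $\ell_t:=\ell(x_t,u_t)$.

1) This extension and Theorem 1 give
$$V_3(x_{t+1})\le\gamma(M)V_3(x_t)-\ell_t\le V_3(x_t)-(1-\epsilon)\ell_t.$$
Summing gives the cost bound, as in relaxed dynamic programming [17]. Exponential stability follows from $\frac12\|x\|_{Q_u}^2\le V_3(x)\le\frac12c_V\|x\|_{Q_u}^2$.

2) By the principle of optimality, re-solving reproduces the current plan. When a plan expires, the state lies in $\mathcal X_f$ and the remaining cost is $V_\circ=V_3$. By (9), the new proposal has this same cost and is accepted. So acceptances are at most $N$ steps apart.

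Let $W_t$ be the remaining cost after the decision at time $t$. Then $\ell_t\le W_t$ and $W_{t+1}\le W_t-\ell_t$. Hence $\sum_t\ell_t\le W_0\le\gamma_pV_3(x_0)$.

At each acceptance, $W_t\le\gamma_pV_3(x_t)\le\gamma_pc_V\ell_t$. Therefore
$$W_t\le\big(1-1/(\gamma_pc_V)\big)^{\lfloor t/N\rfloor}W_0,$$
which gives exponential stability. ∎

## V. Worked Example

### A. Settings

Take $x_{k+1}=x_k+hu_k$ with $N=100$ and $h=1/N$. Let $R=R_u=1$, $Q=P=1$, and $Q_u=P_u=100$, so that the state weights differ by a factor of 100. Here $Z_x=1$, $Z_u=0$, and $\bar\Gamma=\bar B^\top$ is nonsingular.

For $x_0=0$, both costs are diagonalized by the state trajectories $x_k=\sin(k\omega_j)$, where $\omega_j=(2j-1)\pi/(2N+1)$ and $1\le j\le N$. The generalized eigenvalues are
$$\frac{\Omega_j^2+1}{\Omega_j^2+100},\qquad\Omega_j:=\frac2h\sin\frac{\omega_j}2.$$

### B. Results

Evaluating (8) gives the following values. In each case, the optimal channels are the $p$ slowest sine modes.

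| $p$ | 0 | 1 | 2 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|
| $\kappa_p$ | 29.7 | 5.29 | 2.59 | 1.49 | 1.24 | 1.09 |
| $\gamma_p$ | 7.93 | 1.87 | 1.24 | 1.041 | 1.011 | 1.002 |

Six channels out of 100 guarantee a loss below 1.2% for every initial state and every polyhedral constraint set. No interface with four channels can guarantee a loss below 4%.

For fixed $p$ and $N\to\infty$, $\kappa_p$ tends to $1+99/((p+\frac12)^2\pi^2+1)$. Hence the exponent in the $p^{-4}$ bound of Theorem 5 cannot be improved.

## VI. Conclusions

For linear plants with quadratic costs and lower-level polyhedral constraints, under the nonsingularity condition of [1], we determined the exact worst-case loss of every blocking matrix. We also determined the least loss achievable by any continuous encoding into $p$ numbers. One convex QP guarantees each of these values. Under standard terminal conditions, the certificates yield nominal stability and closed-loop cost bounds, provided that the price is small or the optimal interface is used with an acceptance test.

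The lower bounds concern interfaces that must serve varying constraints. The exact loss for a single fixed constraint set, general hard upper-level constraints, and disturbances between upper-level updates are not treated here.

## Appendix I. Proof of Proposition 1

The minimum of $\|e\|_{H_l}^2$ subject to $D^\top e=\eta$ is $\eta^\top\Psi\eta$. The $U$-block $\alpha H_l+DY_{22}D^\top$ of $\widetilde{\mathbf H}$ is positive definite. Its quadratic form at this minimizer equals $\alpha\eta^\top\Sigma\eta$, so $\Sigma\succ0$.

Put $\delta=\Phi-\hat\Phi$, $e=U_L(M\Phi)-\hat U$, and $\eta=D^\top e$. Adding the two lower-level variational inequalities gives
$$\eta^\top\delta\ge\|e\|_{H_l}^2\ge\eta^\top\Psi\eta.$$
Thus $\nu:=\delta-\Psi\eta$ satisfies $\eta^\top\nu\ge0$, and so
$$\|\Psi\eta-\nu\|_{\Psi^{-1}}\le\|\Psi\eta+\nu\|_{\Psi^{-1}}=\|\delta\|_{\Psi^{-1}}.$$
Moreover, $\varphi(U_L(M\Phi))-\Phi=-(\Sigma-\Psi)\eta-\delta=-(\Sigma\eta+\nu)$. Substituting into the iteration yields
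$$\Phi^+-\hat\Phi=(\Psi-\Sigma)(\Psi+\Sigma)^{-1}(\Psi\eta-\nu).$$
The operator norm of $(\Psi-\Sigma)(\Psi+\Sigma)^{-1}$ with respect to $\|\cdot\|_{\Psi^{-1}}$ is the stated factor. ∎

## Appendix II. Proof of Theorem 2

Take $x_{k+1}=u_k\in\mathbb R^3$, $Z_x=Z_u=I$, $\bar Q=O$, $\bar R=I_N\otimes\operatorname{diag}(1,c^2,1)$, and $\mathbf H_u=I$. Let $M=I_N\otimes[0;0;1]$ and $x_0=0$. Then $\bar\Gamma=\bar R$, and a slice fixes the third input at every stage. Theorem 1 and (1) give $\gamma:=\gamma(M)=\chi(c^2)$.

For the first two inputs, define
$$r_0=[1;c],\qquad r_1=\tfrac{1+c^2}2[1;1/c],\qquad r(t)=r_0+t(r_1-r_0).$$
Both $r_0$ and $\operatorname{diag}(1,c^2)r_1$ are orthogonal to $r_1-r_0$. Hence the lower-level cost of $r(t)$ strictly decreases on $[0,1]$, while
$$\|r(t)\|^2=\|r_0\|^2\big(1+(\gamma-1)t^2\big).$$

We use the following consequence of the PCP theorem and parallel repetition [18]. For each rational $\delta>0$ there is an alphabet such that, given $E$ constraints on pairs of variables, it is NP-hard to distinguish two cases:

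- some assignment satisfies all the constraints;
- every assignment satisfies at most $\delta E$ of them.

An *option* is a constraint together with a satisfying assignment of its two variables. Two options *conflict* if they assign different values to a common variable. Let $N$ be the larger of $E$ and the number of options.

For constraint $e$, require the first two inputs at stage $e$ to be $r(t_e)$. For option $i$, require the third input at stage $i$ to be $\delta s_i$. Fix all other inputs at zero. Complete the definition of $\mathcal C$ by imposing $t_e,s_i\in[0,1]$ and
$$s_i+s_j\le1\ \ \text{for conflicting }i,j,\qquad t_e\le2(1-s_i)\ \ \text{for each option }i\text{ of }e.$$
By Lemma 1, the upper level can select any admissible $s$, and the lower level then makes each $t_e$ as large as possible.

In the first case, let $s$ indicate the $E$ options of a satisfying assignment. Then every $t_e$ is zero, so
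$$2V_1(M)\le E(\|r_0\|^2+\delta^2).$$
In the second case, $t_e<1$ requires an option of $e$ with $s_i>1/2$. Such options do not conflict with one another, so they extend to an assignment. At most $\delta E$ of the $t_e$ are therefore below one, and
$$2V_1(M)\ge E\|r_0\|^2\big(1+(\gamma-1)(1-\delta)\big).$$
The ratio of the two bounds tends to $\gamma$ as $\delta\to0$. ∎

## Appendix III. Soft Upper-Level Constraints

Let the upper-level cost be $F=F_u+\psi(X)$, where $\psi\ge0$ is convex with $L_\psi$-Lipschitz gradient. Put
$$\sigma^2:=L_\psi\max_{d\in\ker D^\top\setminus\{0\}}\frac{\|\bar Bd\|^2}{\|d\|_{H_u}^2}.$$
We show that, if $\rho_0^2+\sigma^2<1$, the price of $M$ for $F$ is at most $1/(1-\rho_0^2-\sigma^2)$.

Let $U^\star$ minimize $F$ over $\mathcal C$. Let $\hat U$ be the attainable point on its slice (Lemma 1), and put $d=U^\star-\hat U$. Since $[0;d]\in\mathcal N$,
$$[0;d]^\top\widetilde{\mathbf H}[x_0;\hat U]=\alpha\,d^\top\nabla_UF_l(\hat U;0,x_0)\ge0.$$
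So (6) holds for this direction with $\rho=\rho_0$. Combining it with convexity of $\psi$, the bound $\|\nabla\psi\|^2\le2L_\psi\psi$, and the Cauchy–Schwarz inequality gives
$$F(U^\star)\ge F(\hat U)-\sqrt{2(\rho_0^2+\sigma^2)F(\hat U)}\,\|d\|_{H_u}+\tfrac12\|d\|_{H_u}^2\ge(1-\rho_0^2-\sigma^2)F(\hat U).\qquad∎$$

## Appendix IV. Proof of Proposition 2

For the upper bound, take $M=\bar\Gamma^{-1}H_u[v_1,\dots,v_p]$ and write $U-U_\circ=\sum_i\xi_iv_i$. Let $\hat\xi$ minimize
$$f(\xi):=\tfrac12\sum_i\min\{\lambda_i,\lambda_{p+1}\}\,\xi_i^2$$
over $\mathcal C$, and set $\Phi_i=(\lambda_i-\lambda_{p+1})\hat\xi_i$ for $i\le p$. Up to a constant, the lower-level cost is
$$f(\xi)+\tfrac12\sum_{i\le p}(\lambda_i-\lambda_{p+1})(\xi_i-\hat\xi_i)^2.$$
Every global minimizer of this cost therefore minimizes $f$. Since $\lambda_q(F_u-V_\circ)\le f\le\lambda_{p+1}(F_u-V_\circ)$ and $V_\circ\ge0$, the ratio is at most $\lambda_{p+1}/\lambda_q$.

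For the lower bound, take any $M$ of rank $p$ and let $x_0=0$. By the Courant–Fischer theorem, some nonzero $d\in\ker D^\top$ has $\|d\|_{H_l}^2\ge\lambda_{p+1}\|d\|_{H_u}^2$. Scale it so that $\|d\|_{H_l}^2=(1+\delta)\lambda_q$ with $\delta>0$, and put $\mathcal C=\{d,v_q,-v_q\}$.

For every $\Phi$, one of $\pm v_q$ has strictly smaller lower-level cost than $d$. The realized upper-level cost is thus $1/2$, whereas $V_3\le(1+\delta)\lambda_q/(2\lambda_{p+1})$. Let $\delta\to0$. ∎

## Appendix V. Proof of Theorem 4

1) We compare with a periodic problem, as in the circulant approach to Toeplitz spectra [19]. Consider the $N$-periodic trajectories of the plant, with each layer's stage cost summed over one period. The discrete Fourier transform splits their complexification into the spaces $\mathcal T_{2\pi k/N}$, which are orthogonal for both costs. So the periodic space has dimension $q$, and its generalized eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_q$ are the numbers $\mu_i(2\pi k/N)$.

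The matrices $H_l$ and $H_u$ represent the two costs on the $q$-dimensional space of trajectories with $x_0=0$. The two spaces share the subspace $\{x_0=x_N=0\}$. It has the same codimension, at most $n$, in each, and the costs agree on it. Cauchy interlacing, applied in both spaces, gives
$$\lambda_{i+n}\le\hat\lambda_i,\qquad\hat\lambda_{i+n}\le\lambda_i\qquad(1\le i\le q-n).$$
Take a window of either list and remove $n$ indices from each end. The corresponding entries of the other list lie in the interval spanned by the original window. This proves both inequalities.

2) The $\mu_i$ are continuous and take values in a compact subset of $(0,\infty)$. So the empirical distribution of the $\hat\lambda_i$ converges weakly to $\Pi$.

Suppose $\beta'<\beta$ and $\Pi([a,b])\ge1-\beta'$. Every open interval containing $[a,b]$ eventually contains at least $q-p$ entries. Hence $\limsup\hat\kappa_p\le\kappa_\infty(\beta')$.

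Conversely, choose a subsequence attaining $\liminf\hat\kappa_p$ along which the endpoints of the optimal windows converge, say to $a$ and $b$. Weak convergence gives $\Pi([a,b])\ge1-\beta$. Hence $\liminf\hat\kappa_p\ge\kappa_\infty(\beta)$.

By continuity at $\beta$, $\hat\kappa_p\to\kappa_\infty(\beta)$. The same holds for $\hat\kappa_{p\pm2n}$, so item 1 completes the proof. ∎

## Appendix VI. Proof of Theorem 5

1) Fix a positive integer $k_0\ge L\tau/2$, and let $\omega=2\pi k/N$ with $k_0\le|k|\le N/2$. Then $|e^{\mathrm i\omega}-1|\ge4k_0h/\tau$. For $[x;u]\in\mathcal T_\omega$, the identity $(e^{\mathrm i\omega}-1)x=(A-I)x+Bu$ and (10) give
$$\|x\|\le\frac{L\tau}{2k_0}\|u\|.$$
At these frequencies, every $\mu_i(\omega)$ therefore lies between the extreme eigenvalues of $R_u^{-1}R$, up to factors $1+O(k_0^{-2})$. At most $m(2k_0-1)$ entries of the periodic list have $|k|<k_0$. Theorem 4 gives
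$$\kappa_{m(2k_0-1)+2n}\le\kappa_R\big(1+O(k_0^{-2})\big),$$
uniformly in $N$. Since $\kappa_p$ is nonincreasing in $p$ and $\chi(\kappa)-1\le(\kappa-1)^2/4$, item 1 follows.

2) For $g\ne0$, put
$$r_l=\frac{R^{-1}g}{g^\top R^{-1}g},\qquad r_u=\frac{R_u^{-1}g}{g^\top R_u^{-1}g}.$$
Apply (1) with $T=R_u^{-1/2}RR_u^{-1/2}$ and $y=R_u^{1/2}R^{-1}g$. It shows that $g$ can be chosen with
$$\|r_l\|_{R_u}^2=\chi(\kappa_R)\|r_u\|_{R_u}^2.$$

Let $x_0=0$ and $\mathcal C_b=\{U:g^\top u_k=b_k\ \forall k\}$. Let $b$ range over the unit sphere of the $N/2$-dimensional space defined by $b_{2j+1}=-b_{2j}$. The set $\mathcal C_b$ is Hausdorff continuous in $b$, and $p<N/2$. By the Borsuk–Ulam theorem, some pair $\mathcal C_{\pm b}$ receives the same reference $\Theta$.

The constraints are equalities, so the lower-level solution is linear in $(b,\Theta)$. The two solutions are therefore $\pm U_b+U_\Theta$, where $U_b$ is the solution on $\mathcal C_b$ with zero reference. By the parallelogram law, one of them has upper-level cost at least $F_u(U_b;0)$. Both instances have the same $V_3$.

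It remains to estimate these two quantities. For a fixed vector $r$, the input $b\otimes r$ gives
$$x_{2j+2}=A^2x_{2j}+(A-I)Br\,b_{2j}.$$
Since $\|A^k\|\le e^{L\tau}$ for $k\le N$ and $\sum_k|b_k|\le\sqrt N$, we obtain
$$\|x_{2j}\|=O(h^{3/2}),\qquad\|x_{2j+1}\|=O(h^{3/2}+h|b_{2j}|).$$
So the state and terminal costs of this input are $O(h^2)$ in both layers. Taking $r=r_u$ gives
$$2V_3\le\|r_u\|_{R_u}^2+O(h^2).$$

Every $U\in\mathcal C_b$ satisfies $\|U\|_{\bar R}^2=\|r_l\|_R^2+\|U-b\otimes r_l\|_{\bar R}^2$. Comparing the lower-level costs of $U_b$ and $b\otimes r_l$ therefore gives $\|U_b-b\otimes r_l\|=O(h)$. Hence
$$2F_u(U_b;0)\ge\|r_l\|_{R_u}^2-O(h).$$
The ratio is at least $\chi(\kappa_R)-O(h)$, which proves item 2. The final statement follows because $\chi(\kappa_R)=1$ exactly when $R$ is a multiple of $R_u$. ∎
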